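# Oracle Calibration of High-Dimensional Precision Matrices Over All Sample Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—A weighted shrinkage estimator of an $M\times M$ precision matrix from $N$ samples has $N+1$ parameters: one weight per sample and a ridge. Zhang, Rubio and Palomar estimated its loss at a fixed parameter value, for data with independent components. We show that Stein's loss can be estimated at all parameter values at once, without independence among the components. We assume that $M$ and $N$ are comparable, that the ridge is bounded below, and that the weights are at most a fixed multiple of the ridge. Up to an additive constant, the leave-one-out criterion is then uniformly consistent in mean whenever the squared one-dimensional marginals are uniformly integrable. For sub-Gaussian marginals its uniform error is $O(N^{-1/2}\log^6N)$. Conversely, no estimator is uniformly consistent over a class defined by a marginal tail bound that does not vanish, and none improves on $N^{-1/2}$ over the sub-Gaussian class. Under uniform integrability, a global minimizer of the criterion therefore matches the oracle that chooses every weight knowing the true covariance. For independent components and a bounded ridge we prove that equal weights are asymptotically optimal under Stein's loss, which had been left open. For a Gaussian scale mixture they can lose a constant.**

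***Index Terms*—Cross-validation, mutual information, precision matrix estimation, random matrix theory, sample weighting, shrinkage.**

## I. Introduction

When the dimension is comparable to the sample size, the sample covariance matrix must be regularized before it is inverted. One can add a ridge, and one can reweight the observations. A ridge is a single number and is easy to tune. The weights are as numerous as the observations, so tuning them on the same data invites overfitting. This paper shows that, for a natural criterion and under weak conditions, the overfitting is negligible.

### A. Literature Review

Zhang, Rubio and Palomar [1] combined linear shrinkage [2] with sample weights. Their Theorems 1 and 3 give deterministic equivalents and consistent estimators of quadratic and Stein's losses. The data must be linear images of vectors with independent entries, and the weights must be deterministic. Their oracle, however, minimizes the realized loss over all weights, so it depends on the data and is not covered by these theorems. They argue that equal weights are optimal for three limiting losses, and leave the question open for Stein's loss of the precision matrix.

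Later work gives optimal ridge estimators [3], nonlinear shrinkage [4], [5], and finite-sample loss estimates [6]. Stark and Dörnemann [7] obtain resolvent approximations that are uniform in the ridge, with rate $N^{-1}$ for normalized traces, assuming independent entries with four moments. Oriol [8] treats nonlinear shrinkage with weights independent of the data. Couillet and McKay [9] treat weights prescribed by a robust fixed-point equation and tune one parameter.

Leave-one-out likelihood is a classical tuning criterion [10], and has been applied to robust estimators [11]. For ridge regression, cross-validation is consistent uniformly in the scalar penalty [12]. We know of no earlier result that is uniform over all sample weights under conditions on the marginals alone.

### B. Methodology and Contributions

Our main result, Theorem 2, strengthens the part of [1, Theorem 3] that concerns Stein's loss of the precision matrix, up to a constant that does not affect calibration. It is uniform over all $N+1$ parameters, in the range stated in Section II. It replaces independent components by uniform integrability of the squared marginals, and it gives a rate for sub-Gaussian marginals. Theorem 3 shows that the condition cannot be relaxed among marginal tail classes, and that the rate is optimal up to logarithms. The convergence is in mean, whereas [1] states almost sure convergence.

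Two standard arguments are unavailable. Leave-one-out loses its near-unbiasedness, because the weights depend on the omitted sample. Quadratic forms need not concentrate, so the usual scalar fixed-point equations fail. We instead regard the worst-case weights as finite labels attached to an exchangeable sample, and bound the information that these labels carry.

Several ingredients are borrowed. Bounding selection bias by mutual information follows [13], [14]. Decoupling by conditioning on part of the sample is the pinning argument of [15], [16]; see [17] for exchangeable vectors. Extrapolation by Markov's polynomial inequality is familiar from the polynomial method, as in [18].

### C. Organization of the Paper

Section II states the problem and Section III the results on loss estimation. Section IV treats calibration, Section V gives an example, and Section VI concludes. The longer proofs are in the appendices.

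### Notation

We write $[r]=\{1,\dots,r\}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Mutual information is $\mathsf I(\cdot\,;\cdot)$. Positive constants $c,C$ may change between lines and depend only on the constants in the assumptions.

## II. Problem Formulation

Let $y_1,\dots,y_N\in\mathbb C^M$ be i.i.d. with law $P$ and $R=\mathsf E\,y_1y_1^H\succ0$. Real data are included. As in [1], we estimate $R^{-1}$ by $\hat R^{-1}$, where
$$\hat R=\frac1N\sum_{i=1}^NT_{ii}\,y_iy_i^H+\rho I$$
and $T$ is diagonal. For fixed $\rho_0,\tau>0$, the parameters range over
$$\Theta=\{(T,\rho):\ \rho\ge\rho_0,\ \ 0\le T_{ii}\le\tau\rho\ \text{ for all } i\}.$$
Stein's loss of the precision matrix is
$$\mathcal L(T,\rho)=\frac1M\operatorname{tr}[R\hat R^{-1}]+\frac1M\log\det\hat R-\mu_R,\qquad \mu_R=1+\frac1M\log\det R .$$
The oracle minimizes this random function over $\Theta$.

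Let $\tilde{\mathcal L}$ be any function on $\Theta$ computed from the data. Additive constants are irrelevant for calibration, so we measure its error by
$$\operatorname{err}(\tilde{\mathcal L})=\inf_{\mu\in\mathbb R}\ \sup_\Theta|\tilde{\mathcal L}-\mathcal L-\mu| .$$
A minimizer of $\tilde{\mathcal L}$ has loss within $2\operatorname{err}(\tilde{\mathcal L})$ of the oracle.

## III. Asymptotic Equivalents and Consistent Estimators

### A. Assumptions and Definitions

Throughout, $c_0^{-1}\le M/N\le c_0$ for a fixed $c_0$. We consider three classes of laws, which may vary with $N$.

**(A1)** For a nonincreasing $\omega:[0,\infty)\to[0,\infty)$, the class $\mathcal T(\omega)$ consists of the laws with
$$\mathsf E\big[|v^Hy|^2\,1\{|v^Hy|^2\ge\ell\}\big]\le\omega(\ell)\qquad\text{for all unit } v \text{ and all }\ell\ge0 .$$

**(A2)** The class $\mathrm{SG}(\kappa)$ consists of the laws with $\mathsf E\exp(|v^Hy|^2/\kappa)\le2$ for all unit $v$.

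**(A3)** In the model of [1], $y_i=R^{1/2}x_i$. The entries of the $x_i$ come from one i.i.d. array with mean zero, variance one and sufficiently many moments, at least eight. Both $\|R\|$ and $\|R^{-1}\|$ are bounded.

Bounded marginal moments of any order above two give (A1) with $\omega(\ell)\to0$. In particular, (A2) and (A3) do.

### B. Asymptotic Equivalents

We first complete the picture under (A3). Fix $\rho_1>\rho_0$ and put $\Theta_1=\Theta\cap\{\rho\le\rho_1\}$. Let $(\delta,\tilde\delta)$ be the unique nonnegative solution of
$$\delta=\frac1N\operatorname{tr}[R\bar R^{-1}],\quad \tilde\delta=\frac1N\sum_i\nu_i,\qquad \bar R=\tilde\delta R+\rho I,\quad \nu_i=\frac{T_{ii}}{1+\delta T_{ii}}. \tag{1}$$

The four losses of [1] are the quadratic and Stein's losses for $R$ and for $R^{-1}$. For each, [1, Theorem 1] gives a deterministic function whose difference from the loss tends to zero almost surely along every deterministic sequence in $\Theta_1$. For $\mathcal L$ and for $\mathcal L_Q=\frac1M\|\hat R^{-1}-R^{-1}\|_F^2$, these functions are
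$$\bar{\mathcal L}=\frac1M\operatorname{tr}[R\bar R^{-1}]+\frac1M\log\det\bar R+\frac1M\sum_i\psi(\delta\nu_i)-\mu_R, \tag{2}$$
$$\bar{\mathcal L}_Q=\frac1M\|\bar R^{-1}-R^{-1}\|_F^2+\frac{\tilde\gamma}{1-\gamma\tilde\gamma}\,\frac{(\operatorname{tr}[R\bar R^{-2}])^2}{MN}. \tag{3}$$
Here $\psi(x)=-\log(1-x)-x$, $\gamma=\frac1N\operatorname{tr}[R^2\bar R^{-2}]$ and $\tilde\gamma=\frac1N\sum_i\nu_i^2$.

A gap in a reference used by [1] is noted in [7]. The resolvent equivalent in question is also proved in [19, Theorem 1]. Our Theorems 2 and 3 do not use it.

**Proposition 1:** Under (A3), for each of the four losses, the difference between the loss and its deterministic equivalent tends to zero uniformly on $\Theta_1$, almost surely.

*Proof:* See Appendix B. ∎

### C. Consistent Estimators

Let $\hat R_{(i)}$ be $\hat R$ with its $i$th summand deleted and all other weights unchanged. Define
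$$\hat{\mathcal L}(T,\rho)=\frac1{MN}\sum_{i=1}^Ny_i^H\hat R_{(i)}^{-1}y_i+\frac1M\log\det\hat R,\qquad \mathcal E_N=\sup_\Theta|\hat{\mathcal L}-\mathcal L-\mu_R| .$$
One inversion suffices to evaluate $\hat{\mathcal L}$. Indeed, with $a_i=y_i^H\hat R^{-1}y_i/N$, we have $y_i^H\hat R_{(i)}^{-1}y_i/N=a_i/(1-T_{ii}a_i)$.

**Theorem 2:**

(a) If $\omega(\ell)\to0$ as $\ell\to\infty$, then $\sup_{P\in\mathcal T(\omega)}\mathsf E\,\mathcal E_N\to0$.

(b) There is $C=C(c_0,\rho_0,\tau,\kappa)$ such that, for $N\ge2$,
$$\sup_{P\in\mathrm{SG}(\kappa)}\mathsf E\,\mathcal E_N\le C\,\frac{(\log N)^6}{\sqrt N}.$$

*Proof:* See Appendix C. ∎

**Theorem 3:** The following hold for every estimator $\tilde{\mathcal L}$ and all large $N$, with $c>0$ independent of $\tilde{\mathcal L}$ and $N$.

(a) If $\lim_{\ell\to\infty}\omega(\ell)>0$, then $\sup_{P\in\mathcal T(\omega)}\mathsf E\operatorname{err}(\tilde{\mathcal L})\ge c$.

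(b) $\sup_{P\in\mathrm{SG}(\kappa)}\mathsf E\operatorname{err}(\tilde{\mathcal L})\ge c/\sqrt N$.

*Proof:* See Appendix D. ∎

Thus uniform loss estimation over $\mathcal T(\omega)$ is possible if and only if $\omega$ vanishes at infinity. The proof of Theorem 3(b) uses only two parameter values. Over $\mathrm{SG}(\kappa)$, comparing all weightings therefore costs only a power of $\log N$ more than comparing two.

The weights can also be tuned together with a nonlinear shrinkage function. For $t\in[0,\tau]^N$ and $B\subset[N]$, put
$$S_B=\frac1N\sum_{i\in B}t_iy_iy_i^H .$$

**Corollary 4:** Let $\mathcal F$ be a compact set of positive functions in $C[0,\infty]$. Suppose that $\omega(\ell)\to0$. Then, uniformly over $P\in\mathcal T(\omega)$,
$$\mathsf E\sup_{t\in[0,\tau]^N,\ f\in\mathcal F}\left|\frac1{MN}\sum_iy_i^Hf(S_{[N]\setminus i})y_i-\frac1M\operatorname{tr}[Rf(S_{[N]})]\right|\to0 .$$
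Up to $\mu_R$, Stein's loss of the precision estimator $f(S_{[N]})$ is thus estimated uniformly in both $t$ and $f$.

*Proof:* The span of $1$ and the functions $a/(a+x)$, $a\ge1$, is dense in $C[0,\infty]$. Indeed, differentiation in $a$ puts every power of $1/(1+x)$ in its closure. For these functions the claim is Theorem 2(a), applied to the weights $0$ and $t/a$. The expression inside the absolute value is linear in $f$, and its supremum over $t$ has mean at most $2\omega(0)\|f\|_\infty$. Cover $\mathcal F$ by finitely many small balls centered in the span. ∎

## IV. Selection of the Calibration Parameters

The criterion $\hat{\mathcal L}$ is continuous and is at least $\log\rho$, so it has a minimizer $(\hat T,\hat\rho)$ on $\Theta$.

**Corollary 5:** We have
$$\mathcal L(\hat T,\hat\rho)\le\min_\Theta\mathcal L+2\mathcal E_N .$$
The mean excess loss over the oracle therefore tends to zero under the assumption of Theorem 2(a). It is $O(N^{-1/2}\log^6N)$ over $\mathrm{SG}(\kappa)$.

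*Proof:* Apply the definition of $\mathcal E_N$ at the two minimizers. ∎

The oracle is at least as good as any data-dependent rule with values in $\Theta$, such as trimming or robust reweighting. Global minimization is not needed to use the bound. Any point that lowers $\hat{\mathcal L}$ relative to a competitor has true loss at most $2\mathcal E_N$ above that of the competitor.

Under (A3), the weights give no first-order gain.

**Proposition 6:** For every $(T,\rho)\in\Theta$ there is $\alpha\in[\min_iT_{ii},\max_iT_{ii}]$ such that
$$\bar{\mathcal L}(\alpha I,\rho)\le\bar{\mathcal L}(T,\rho),\qquad \bar{\mathcal L}_Q(\alpha I,\rho)\le\bar{\mathcal L}_Q(T,\rho).$$
Both inequalities are strict unless $T$ is scalar. Under (A3), restricting $\Theta_1$ to scalar $T$ changes the minimum of $\mathcal L$, or of $\mathcal L_Q$, by $o(1)$ almost surely.

*Proof:* Assume $T\neq0$, and define $\alpha$ by $\alpha/(1+\delta\alpha)=\tilde\delta$. Since $\tilde\delta$ is the mean of the $\nu_i$, $\alpha$ lies in the stated interval. The pair $(\delta,\tilde\delta)$ also solves (1) for $(\alpha I,\rho)$. Hence $\bar R$ and $\gamma$ are unchanged, and each $\nu_i$ is replaced by the mean.

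Jensen's inequality for $\psi$ lowers (2). Jensen's inequality for $x^2$ lowers $\tilde\gamma$. It therefore lowers (3), because $\tilde\delta\gamma<\delta$ and $\delta\tilde\gamma<\tilde\delta$ imply $\gamma\tilde\gamma<1$. The last assertion follows from Proposition 1. ∎

The Stein case is the one left open in [1]. The quadratic case is stated there, but is derived from joint convexity of $\bar{\mathcal L}_Q$. That convexity fails: for $R=I$ and $T=0$ the function is $(1-1/\rho)^2$.

## V. An Example in Which the Weights Matter

Let $M=N$ be even, and let $R$ have eigenvalues $1/2$ and $3/2$ with equal multiplicities. Let $y=\sqrt\beta R^{1/2}x$, where $x$ is standard complex Gaussian and $\beta$ is independent and uniform on $\{1/2,3/2\}$. This law satisfies (A2).

**Proposition 7:** If $\rho_0<1<\rho_1$ and $\tau$ is large enough, then almost surely
$$\liminf_N\Big(\min_{(\alpha I,\rho)\in\Theta_1}\mathcal L-\min_{\Theta_1}\mathcal L\Big)>0 .$$

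*Proof:* Weights $T_{ii}$ on these data act as weights $T_{ii}\beta_i$ on Gaussian data, to which Proposition 1 applies. Changing $o(N)$ of the $\beta_i$ is a bounded perturbation of rank $o(N)$. Hence $\mathcal L(\alpha I,\rho)$ converges locally uniformly to a continuous function $\Lambda(\alpha,\rho)$. This is (2) with half of the weights equal to $\alpha/2$ and half equal to $3\alpha/2$, and it does not depend on $N$.

Since $\delta\ge1/(\tilde\delta+2\rho)$ and $\delta\tilde\delta\le1$, we have
$$\Lambda\ge\log(\tilde\delta/2+\rho)+\log(1+\delta\alpha/2)-1-\mu_R\ge\log(\alpha/4)-1-\mu_R .$$
So $\Lambda$ has a minimizer $(\alpha_*,\rho_*)$ on $[0,\infty)\times[\rho_0,\rho_1]$. The function $\Lambda(0,\cdot)$ is minimized at $1$, and $\Lambda(\alpha,1)=\Lambda(0,1)-\alpha/4+O(\alpha^2)$. Thus $\alpha_*>0$.

Proposition 6 gives $\alpha'\le3\alpha_*/2$ with $\bar{\mathcal L}(\alpha'I,\rho_*)<\Lambda(\alpha_*,\rho_*)$, and both sides are independent of $N$. The weights $\alpha'/\beta_i$ attain the smaller value in the limit. They are admissible when $\tau\ge3\alpha_*/\rho_0$. ∎

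By Corollary 5, the leave-one-out calibration realizes this gain without knowing the $\beta_i$.

## VI. Conclusions

Within $\Theta$, all sample weights can be calibrated under Stein's loss from the data themselves, provided the squared marginals are uniformly integrable. For sub-Gaussian marginals, the loss is estimated uniformly at the minimax rate up to logarithms.

We do not treat the quadratic precision loss outside (A3), and we give no efficient algorithm for the global minimization. Our lower bounds concern loss estimation, so the best rate for the excess loss in Corollary 5 remains open.

## Appendix A: Auxiliary Results

Write $T=\rho\operatorname{diag}(t)$ with $t\in[0,\tau]^N$. Put
$$S=\frac1N\sum_iy_iy_i^H,\qquad Q_B=(I+S_B)^{-1},\qquad q_i(B)=\frac{y_i^HQ_By_i}N .$$
For $B\subset B'$ we have $0\preceq Q_B-Q_{B'}\preceq I$, with rank at most $|B'\setminus B|$. For $i\notin B$, the Sherman–Morrison formula gives
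$$Q_{B\cup i}\,y_i=\frac{Q_By_i}{1+t_iq_i(B)},\qquad 0\le q_j(B)-q_j(B\cup i)\le\frac{\tau|y_j^HQ_By_i|^2}{N^2}. \tag{4}$$
Suppose $Q'_B$ is obtained by rounding the $t_i$ down to multiples of $\tau/d$. The resolvent identity gives
$$0\preceq Q'_B-Q_B\preceq I,\qquad \|Q'_B-Q_B\|_F^2\le\operatorname{tr}[Q'_B-Q_B]\le(\tau/d)\operatorname{tr}S. \tag{5}$$

**Symmetrization.** Let
$$\Delta(t)=\sum_iq_i([N]\setminus i)-\operatorname{tr}[RQ_{[N]}],\qquad\text{so that}\quad \mathcal E_N=\frac{\sup_t|\Delta(t)|}{M\rho_0}.$$
Choose measurably a vector $t$ and a sign $\sigma$ with $\sigma\Delta(t)=\sup|\Delta|$. Relabel the pairs $(y_i,t_i)$ by an independent uniform permutation. The $y_i$ remain i.i.d. The joint law of $\sigma$ and the pairs is now invariant under permutations of the indices, which we call exchangeability. Define
$$X=\sigma(y_Ny_N^H-R),\qquad D_r=\mathsf E\operatorname{tr}[XQ_{[r]}]\quad(0\le r<N).$$
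Exchangeability and the rank bound give
$$\mathsf E\sup|\Delta|\le D_{N-1}+\|R\|. \tag{6}$$

**Information inequalities.** Let $\mathsf P,\mathsf P_0$ be probability measures, and let $H$ be the relative entropy of $\mathsf P$ with respect to $\mathsf P_0$. We use three standard bounds:
$$\mathsf E_{\mathsf P}F\le H+\log\mathsf E_{\mathsf P_0}e^F,\qquad \mathsf P(E)\le\frac{H+\log2}{\log(1/\mathsf P_0(E))}, \tag{7}$$
$$|\mathsf E_{\mathsf P}F-\mathsf E_{\mathsf P_0}F|^2\le2H\big(\mathsf E_{\mathsf P}|F|^2+\mathsf E_{\mathsf P_0}|F|^2\big). \tag{8}$$
The first is the entropy inequality, and the second is its consequence for indicators. The third follows from Cauchy–Schwarz and the bound $\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf P_0})^2\le H$.

Attach to each $y_i$ a label $w_i$ taking at most $e^h$ values, where $h\ge\log2$. Assume that the pairs $\xi_i=(y_i,w_i)$ are exchangeable jointly with $\sigma$. Let $\mathcal G_m$ be generated by $\sigma,\xi_1,\dots,\xi_m$, and put $J_m=\mathsf I(\xi_{N-1};\xi_N\mid\mathcal G_m)$.

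**Lemma 8:** For $0\le m<N$,
$$\mathsf I(y_N;\mathcal G_m)\le\frac{(m+1)h}{N-m},\qquad \sum_{j<m}J_j\le\frac{(N+1)h}{N-m}.$$

*Proof:* The $y_i$ are independent, so
$$\sum_{i>m}\mathsf I(y_i;\mathcal G_m)\le\mathsf I(y_{m+1},\dots,y_N;\mathcal G_m)\le(m+1)h .$$
The last step holds because only $\sigma,w_1,\dots,w_m$ add information to $y_1,\dots,y_m$. The terms on the left are equal, which proves the first bound.

By exchangeability, $J_j=\mathsf I(\xi_{j+1};\xi_N\mid\mathcal G_j)$. The chain rule then gives $\sum_{j<m}J_j\le\mathsf I(\xi_N;\mathcal G_m)\le\mathsf I(y_N;\mathcal G_m)+h$. ∎

For $b>0$, write $\tilde y=y\,1\{\|y\|^2\le bM\}$ and $\tilde R=\mathsf E\,\tilde y\tilde y^H$. Put
$$\bar S_m=\frac1{N-m}\sum_{i>m}\tilde y_i\tilde y_i^H,\qquad V_m=\sigma\,\mathsf E[\tilde y_N\tilde y_N^H-\tilde R\mid\mathcal G_m].$$

**Lemma 9:** Draw $y'$ from the conditional law of $y_N$ given $\mathcal G_m$, conditionally independently of everything else. Then
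$$\mathsf E\|V_m\|_F^2=N\,\mathsf EG_m,\qquad G_m=\frac{\tilde y'^H(\bar S_m-\tilde R)\tilde y'}N .$$
The law of $(y',y_{m+1},\dots,y_N)$ has relative entropy at most $(m+1)h/(N-m)$ with respect to the i.i.d. law.

*Proof:* Given $\mathcal G_m$, the matrices $\tilde y'\tilde y'^H-\tilde R$ and $\bar S_m-\tilde R$ are independent, and both have mean $\sigma V_m$. Since $\mathsf E\bar S_m=\tilde R$, the identity follows. Also $y'\sim P$, so the relative entropy equals $\mathsf I(y';y_{m+1},\dots,y_N)$. By data processing this is at most $\mathsf I(y';\mathcal G_m)=\mathsf I(y_N;\mathcal G_m)$. ∎

## Appendix B: Proof of Proposition 1

Fix a deterministic Hermitian $A$ of bounded norm, and let $F(t)=\operatorname{tr}[AQ_{[N]}]$. For deterministic $t$, deleting sample $i$ changes $F$ by
$$\frac{t_i\,y_i^HQAQy_i/N}{1+t_i\,y_i^HQy_i/N},\qquad Q=Q_{[N]\setminus i}.$$
This has modulus at most $\|A\|$. Given the other samples, both normalized quadratic forms have variance $O(1/N)$ [20, Lemma B.26]. Comparing the ratio with its value at their means shows that it too has conditional variance $O(1/N)$.

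The Doob martingale of $F$ thus has bounded increments with conditional variances $O(1/N)$. Consequently $\mathsf Ee^{\theta(F-\mathsf EF)}\le C_\theta$ for every fixed real $\theta$. On the grid of mesh $\tau/d$,
$$\mathsf P\big(\max|F-\mathsf EF|>\epsilon N\big)\le2C_\theta(d+1)^Ne^{-\theta\epsilon N}.$$
This is summable for large $\theta$. Moreover, $\limsup\|S\|\le C$ almost surely [20, Chapter 5]. By (5), $\sup_t|F-\mathsf EF|=o(N)$ almost surely.

Up to a deterministic term, each loss is a finite sum of terms $g(\rho)M^{-1}\operatorname{tr}[Af(S_{[N]})]$, with $f,g$ continuous and $A\in\{I,R,R^{-1}\}$. Approximate $f$ on a compact interval by the functions in the proof of Corollary 4. For each $\epsilon>0$, we obtain deterministic functions $\phi_N$ such that the loss is eventually within $\epsilon$ of $\phi_N$ on all of $\Theta_1$, almost surely.

Now apply [1, Theorem 1] along a deterministic sequence that nearly maximizes the distance between $\phi_N$ and the deterministic equivalent. That distance has upper limit at most $\epsilon$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

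## Appendix C: Proof of Theorem 2

### A. Uniformly Integrable Marginals

Take any sequence of laws in $\mathcal T(\omega)$. By (6), it suffices to show that $D_{N-1}=o(N)$. Fix $b>0$, $\epsilon\in(0,1/2)$ and an integer $d\ge1$. Put $n=\lfloor\epsilon N\rfloor$ and $r=N-n$.

*Step 1: Truncation.* Let $\tilde D_j$ be $D_j$ with $X$ replaced by $\sigma(\tilde y_N\tilde y_N^H-\tilde R)$, the resolvents being unchanged. The variable $a=\|y\|^2/M$ is an average of squared marginals, and $a1\{a>b\}\le2(a-b/2)_+$. Convexity gives $\mathsf E\,a1\{a>b\}\le2\omega(b/2)$. Hence
$$|D_{N-1}-\tilde D_{N-1}|\le4M\omega(b/2).$$

*Step 2: Holding out a block.* Let $B=[r+1]$. For $i\in B$, (4) gives
$$0\le\tilde y_i^H(Q_{B\setminus i}-Q_{[N]\setminus i})\tilde y_i\le(1+\tau bc_0)^2\,\tilde y_i^H(Q_B-Q_{[N]})\tilde y_i .$$
Average over $i\in B$ and use exchangeability. We have $\|Q_B-Q_{[N]}\|_F\le\sqrt n$ and
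$$\mathsf E\|\bar S_0\|_F^2\le\operatorname{tr}\tilde R^2+(bM)^2/N\le C_bN .$$
Therefore $\mathsf E\,\tilde y_N^H(Q_{[r]}-Q_{[N-1]})\tilde y_N\le C_b\sqrt{nN}$. Also $0\le\operatorname{tr}[\tilde R(Q_{[r]}-Q_{[N-1]})]\le\omega(0)n$. It follows that
$$|\tilde D_{N-1}-\tilde D_r|\le C_b\sqrt\epsilon\,N .$$

*Step 3: Rounding.* By exchangeability, $\tilde D_r=\mathsf E\,\sigma\operatorname{tr}[(\bar S_r-\tilde R)Q_{[r]}]$. Round the weights down to multiples of $\tau/d$. Since $\mathsf E\|\bar S_r-\tilde R\|_F^2\le(bM)^2/n$, (5) shows that $\tilde D_r$ changes by at most $C_{b,\epsilon}N/\sqrt d$.

Take the rounded weights as labels. The rounded $Q_{[r]}$ is $\mathcal G_r$-measurable, so the rounded $\tilde D_r$ has modulus at most
$$(M\,\mathsf E\|V_r\|_F^2)^{1/2}=(MN\,\mathsf EG_r)^{1/2}.$$

*Step 4: $\mathsf EG_r\to0$.* Under the i.i.d. law in Lemma 9, condition on $y'$ and truncate the summands at level $\ell$. This gives
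$$\mathsf E|G_r|\le bc_0\big(\ell/\sqrt n+2\omega(\ell)\big)\qquad\text{for every }\ell .$$
So $G_r\to0$ in probability under that law. The relative entropy in Lemma 9 is bounded, so (7) gives the same conclusion under the true law.

It remains to bound $\mathsf EG_r^2$ under the true law. By Cauchy–Schwarz, followed by the Hölder and Jensen inequalities for Schatten norms,
$$\mathsf E(\tilde y'^H\bar S_r\tilde y')^2\le bM\,\mathsf E\operatorname{tr}\big[\mathsf E(\bar S_r\mid\mathcal G_r)\bar S_r^2\big]\le bM\,\mathsf E\operatorname{tr}\bar S_r^3 .$$
Expanding according to the coincidences of the three indices,
$$\mathsf E\operatorname{tr}\bar S_r^3\le\operatorname{tr}\tilde R^3+3\frac{bM}n\operatorname{tr}\tilde R^2+\Big(\frac{bM}n\Big)^2\operatorname{tr}\tilde R\le C_{b,\epsilon}N .$$
Since $\tilde y'^H\tilde R\tilde y'\le\omega(0)bM$, the moment $\mathsf EG_r^2$ is bounded. Hence $\mathsf EG_r\to0$.

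Altogether,
$$\limsup|D_{N-1}|/N\le C\omega(b/2)+C_b\sqrt\epsilon+C_{b,\epsilon}/\sqrt d .$$
Let $d\to\infty$, then $\epsilon\to0$, then $b\to\infty$. ∎

### B. Sub-Gaussian Marginals

Put $\lambda=\log N$. We may assume that $N$ is large.

*Step 1: Reductions.* A $1/4$-net of the unit sphere and Chernoff's bound give
$$\mathsf P\Big(\Big\|\sum_{i\le k}y_iy_i^H\Big\|>C(M+k+x)\Big)\le e^{-x}\qquad(x\ge0). \tag{9}$$
Take $k=1$ and $x=N$. Replacing $y$ by $\tilde y$, for a large constant $b$, alters the sample with probability at most $Ne^{-N}$, and alters $R$ by an exponentially small amount. Since $|\Delta|\le\operatorname{tr}S+\operatorname{tr}R$, the effect on $\mathsf E\sup|\Delta|$ is $O(1)$. The sub-Gaussian condition is preserved.

We may therefore assume that $\|y\|^2\le bM$ before symmetrizing, so that $V_m=\mathsf E[X\mid\mathcal G_m]$. After symmetrizing, round the weights down to multiples of $\tau/N^2$. By (5), this changes each $D_r$ by $O(1)$.

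*Step 2: Extrapolation.* By (9), the permutation-invariant event $E=\{\|S\|\le C_1\}$ has probability at least $1-e^{-N}$ for a suitable $C_1$. The Taylor polynomial $p$ of $1/(1+x)$ at $\tau C_1$, of degree $k=\lceil C\lambda\rceil$, has error at most $1/N$ on $[0,\tau C_1]$. Hence
$$D_r=\pi(r)+O(1),\qquad \pi(r)=\mathsf E\,1_E\operatorname{tr}[X\,p(S_{[r]})].$$

Expand the powers of $S_{[r]}$. By exchangeability, each expectation depends only on the equality pattern of its indices. A pattern with $j$ distinct indices occurs $r(r-1)\cdots(r-j+1)$ times. Thus $\pi$ is a polynomial of degree at most $k$.

Markov's inequality on $[0,N-1]$ states that $\|\pi'\|_\infty\le2k^2\|\pi\|_\infty/(N-1)$. Set
$$n=\Big\lfloor\frac{N-1}{16k^2}\Big\rfloor,$$
which is of order $N/\lambda^2$. Every point of $[0,N-1]$ is within $4n$ of an integer in $[1,N-4n]$. So $\|\pi\|_\infty$ is at most twice the maximum of $|\pi|$ over those integers. By (6), it suffices to prove
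$$|D_r|\le C\sqrt N\lambda^6\qquad(1\le r\le N-4n). \tag{10}$$

Fix such an $r$, and define
$$U_i(B)=\frac{t_i}{1+t_iq_i(B)} .$$
Let $u_i$ be the average of $U_i(B)$ over all $(r-1)$-subsets $B$ of $[N]\setminus i$, rounded down to a multiple of $\tau/N^2$. Use the labels $w_i=(t_i,u_i)$. They preserve exchangeability, and we may take $h=2\log(N^2+1)$.

*Step 3: Fourth moments.* Let $m\le N-n$, and let $A$ be $\mathcal G_m$-measurable with $\|A\|\le1$. We claim that
$$\mathsf E|y_{N-1}^HAy_N|^4\le CN^2\lambda^6. \tag{11}$$
We also claim the same bound when $y_{N-1}$ is replaced by a conditionally independent copy of $y_N$ given $\mathcal G_m$.

First let $A$ be deterministic, and let $z_1,\dots,z_{2(N-m)}$ be i.i.d. with law $P$. For $i\ne j$, put $g_{ij}=|z_i^HAz_j|^2/N$. Then $g_{ij}\le CN$ and $\mathsf P(g_{ij}>\ell)\le2e^{-\ell/C_2}$.

Form a graph by joining $i$ and $j$ when $\max(g_{ij},g_{ji})>\ell$. Disjoint edges are independent. For $\ell\ge\ell_0=\lceil2C_2\log(8N^2)\rceil$, the probability of a matching with $d$ edges is therefore at most
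$$(8N^2e^{-\ell/C_2})^d\le e^{-d\ell/(2C_2)} .$$
Take $d=\lceil8C_2Nh/\ell\rceil$, and recall that the endpoints of a maximal matching meet every edge. Outside an event of probability $\eta\le CNe^{-4Nh}$, the graph then has a vertex cover of size at most $CN\lambda/\ell$, for every integer $\ell\in[\ell_0,CN]$.

Put $\Gamma=\|\sum_jz_jz_j^H\|$. Every row and column of $(g_{ij})$ has sum at most $C\Gamma$. Outside the exceptional event,
$$\sum_{i\ne j}g_{ij}^2\le\ell_0\sum_{i\ne j}g_{ij}+\sum_{\ell=\ell_0}^{\lceil CN\rceil}\sum_{i\ne j}g_{ij}1\{g_{ij}>\ell\}\le C\,\Gamma N\lambda^2. \tag{12}$$

Now let $z$ consist of two blocks: $(y_{m+1},\dots,y_N)$ and a conditionally independent copy of it given $\mathcal G_m$. Condition on $y_1,\dots,y_m$. The vector $(\sigma,w_1,\dots,w_m)$ takes at most $e^{Nh}$ values $w$, with conditional probabilities $p_w$.

Given $w$, the matrix $A$ is fixed, and each block has density at most $1/p_w$ with respect to the i.i.d. law. So (12) fails with probability at most
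$$\sum_wp_w\min(1,\eta/p_w^2)\le e^{Nh}\sqrt\eta\le C\sqrt N\,e^{-Nh}.$$
On that event the left side of (12) is at most $CN^4$. Each block is unconditionally i.i.d., so $\mathsf E\Gamma\le CN$ by (9). Hence $\mathsf E\sum g_{ij}^2\le CN^2\lambda^2$.

There are at least $n(n-1)$ identically distributed terms within the first block, and at least $n^2$ from the second block to the first. Dividing by these numbers proves both claims.

*Step 4: Concentration of the labels.* Let $B$ be a uniform subset of given size of a set with at most $N$ elements. Obtain $B'$ by swapping a uniform element of $B$ with a uniform nonelement. The spectral gap of this Bernoulli–Laplace chain is at least $4/N$ [21], so
$$\operatorname{Var}f(B)\le N\,\mathsf E(f(B)-f(B'))^2 .$$

Apply this to $U_{N-1}(\cdot)$, conditionally on the data. Compare both $B$ and $B'$ with $B\cap B'$. By (4), exchangeability and (11), the mean squared change under a swap is at most $C\lambda^6/N^2$. Therefore every fixed $(r-1)$-set $B_0$ not containing $N-1$ satisfies
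$$\mathsf E|U_{N-1}(B_0)-u_{N-1}|^2\le C\lambda^6/N. \tag{13}$$
For $r=1$ there is only the rounding error.

*Step 5: Decoupling.* Put $Z_i=u_iy_iy_i^H$ and $\Sigma_m=\mathsf E[Z_N\mid\mathcal G_m]$. Let $m\le N-n$, and let $A,A'$ be $\mathcal G_m$-measurable with norms at most one. We have
$$\operatorname{tr}[XAy_{N-1}y_{N-1}^HA']=\sigma\big[(y_N^HAy_{N-1})(y_{N-1}^HA'y_N)-y_{N-1}^HA'RAy_{N-1}\big]. \tag{14}$$
By Step 3, this has second moment at most $CN^2\lambda^6$. The bound holds both under the true law and under the law that makes $\xi_{N-1}$ and $\xi_N$ conditionally independent given $\mathcal G_m$. The same is true of $\operatorname{tr}[Z_{N-1}Z_N]$.

The relative entropy between these two laws is $J_m$. Thus (8) gives
$$\big|\mathsf E\operatorname{tr}[XAZ_{N-1}A']-\mathsf E\operatorname{tr}[V_mA\Sigma_mA']\big|\le CN\lambda^3\sqrt{J_m}, \tag{15}$$
$$|\zeta_m|\le CN\lambda^3\sqrt{J_m},\qquad \zeta_m:=\mathsf E\operatorname{tr}[Z_{N-1}Z_N]-\mathsf E\|\Sigma_m\|_F^2 . \tag{16}$$
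By Lemma 8, $\sum_{m<N-n}J_m\le C\lambda^3$. So any $d$ indices below $N-n$ include one with $J_m\le C\lambda^3/d$.

*Step 6: Two Frobenius bounds.* The sequence $\Sigma_m$ is a martingale. Hence $\zeta_m$ is nonincreasing, and $\mathsf E\|\Sigma_m-\Sigma_j\|_F^2=\zeta_j-\zeta_m$ for $j\le m$.

Let $j\le n$ and $j\le m\le N-2n$. Bound $\zeta_j$ from above by using (16) at a good index in $[0,j]$. Bound $\zeta_m$ from below by using a good index in $[N-2n,N-n)$. This yields
$$\mathsf E\|\Sigma_m-\Sigma_j\|_F^2\le\frac{CN\lambda^{9/2}}{\sqrt{j+1}} . \tag{17}$$

Next let $m\le N-n$. Under the i.i.d. law in Lemma 9, and given $y'$, the variable $G_m$ is an average of $N-m$ independent centered variables with bounded subexponential norms. Thus $\log\mathsf Ee^{\theta G_m}\le C\theta^2/(N-m)$ for $|\theta|\le c(N-m)$. The value $\theta=\sqrt{(m+1)h}$ is admissible for large $N$. Applying (7) to $\theta G_m$ gives
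$$\mathsf E\|V_m\|_F^2\le\frac{CN\sqrt{(m+1)\lambda}}{N-m}. \tag{18}$$

*Step 7: Chaining.* Put $s=r/N$ and $\bar Q_j=(I+s\Sigma_j)^{-1}$. Let $j<j'$ be consecutive values of $\min(2^a-1,n)$, $a=0,1,\dots$, so that $j'+1\le2(j+1)$. Condition on $\mathcal G_{j'}$ and use $\|\bar Q_{j'}-\bar Q_j\|_F\le\|\Sigma_{j'}-\Sigma_j\|_F$. By (17) and (18),
$$\big|\mathsf E\operatorname{tr}[X(\bar Q_{j'}-\bar Q_j)]\big|\le\big(\mathsf E\|V_{j'}\|_F^2\;\mathsf E\|\Sigma_{j'}-\Sigma_j\|_F^2\big)^{1/2}\le C\sqrt N\lambda^{5/2}.$$
Also $|\mathsf E\operatorname{tr}[X\bar Q_0]|\le(M\,\mathsf E\|V_0\|_F^2)^{1/2}\le C\sqrt N\lambda^{1/4}$. There are $O(\lambda)$ increments, so
$$|\mathsf E\operatorname{tr}[X\bar Q_n]|\le C\sqrt N\lambda^{7/2}. \tag{19}$$

*Step 8: Comparison of $Q_B$ with $\bar Q_n$.* Let $B=\{n+1,\dots,n+r\}$ and $B_0=B\setminus\{n+r\}$. By exchangeability, $D_r=\mathsf E\operatorname{tr}[XQ_B]$. Choose $m\in[N-3n,N-2n]$ with $J_m\le C\lambda^3/n$. Then $\bar Q_n$, $Q_B$ and $Q_{B_0}$ are $\mathcal G_m$-measurable. We use the identity
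$$\bar Q_n-Q_B=\bar Q_n(S_B-s\Sigma_n)Q_B .$$

By (4), $S_BQ_B=N^{-1}\sum_{i\in B}U_i(B\setminus i)\,y_iy_i^HQ_{B\setminus i}$. For each $i\in B$, apply a permutation that fixes $[n]\cup\{N\}$ pointwise, sends $i$ to $N-1$, and maps $B\setminus i$ onto $B_0$. This gives
$$\mathsf E\operatorname{tr}[X\bar Q_nS_BQ_B]=s\,\mathsf E\,U_{N-1}(B_0)\operatorname{tr}[X\bar Q_ny_{N-1}y_{N-1}^HQ_{B_0}] .$$

By (13) and the second moment of (14), replacing $U_{N-1}(B_0)$ by $u_{N-1}$ costs at most $C\sqrt N\lambda^6$. Applying (15) then costs at most $C\sqrt N\lambda^{11/2}$. Consequently,
$$\begin{aligned}\mathsf E\operatorname{tr}[X(\bar Q_n-Q_B)]={}&s\,\mathsf E\operatorname{tr}[V_m\bar Q_n(\Sigma_m-\Sigma_n)Q_{B_0}]\\&+\mathsf E\operatorname{tr}[V_m(s\bar Q_n\Sigma_n)(Q_{B_0}-Q_B)]+O(\sqrt N\lambda^6).\end{aligned}$$

By (17) and (18), $\mathsf E\|\Sigma_m-\Sigma_n\|_F^2\le C\sqrt N\lambda^{11/2}$ and $\mathsf E\|V_m\|_F^2\le C\sqrt N\lambda^{5/2}$. The first term is therefore $O(\sqrt N\lambda^4)$. In the second, $\|s\bar Q_n\Sigma_n\|\le1$ and $\|Q_{B_0}-Q_B\|_F\le1$, so its modulus is at most $\mathsf E\|V_m\|_F$. Together with (19), this proves (10) and the theorem. ∎

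## Appendix D: Proof of Theorem 3

### A. Nonvanishing Tail Bounds

Let $a=\frac23\lim\omega>0$. Draw independent uniform signs $\varepsilon_k$ for $k\le M/2$, and set
$$p_{2k-1}=\frac{1+\varepsilon_k/2}M,\qquad p_{2k}=\frac{1-\varepsilon_k/2}M .$$
If $M$ is odd, set $p_M=1/M$. Let $y=\pm\sqrt{aM}\,e_j$ with probability $p_j/2$ for each sign, where $e_j$ is the $j$th coordinate vector. Then $R=aM\operatorname{diag}(p)$ has norm at most $\lim\omega$, so the law belongs to $\mathcal T(\omega)$.

Let $K$ be the set of $k$ for which coordinates $2k-1$ and $2k$ are each observed exactly once. Then
$$\mathsf E|K|=\lfloor M/2\rfloor N(N-1)\frac3{4M^2}\Big(1-\frac2M\Big)^{N-2}\ge cM .$$
The likelihood factorizes over $k$, and for $k\in K$ its factor does not depend on $\varepsilon_k$. These signs therefore remain uniform given the data.

For $\chi\in\{\pm1\}^K$, take $\rho=\rho_0$. For each $k\in K$, give weight $\tau\rho_0$ to the observation at coordinate $2k-1$ if $\chi_k=1$, and to the one at $2k$ otherwise. Give all other observations weight zero. With $\theta=\tau aM/N$, the loss is a term independent of $\chi$, minus
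$$\frac{c_1}M\sum_{k\in K}\chi_k\varepsilon_k,\qquad c_1=\frac{a\theta}{2\rho_0(1+\theta)} .$$

Let $\hat\chi$ minimize $\tilde{\mathcal L}$ over this finite family. Its excess loss within the family is at most $2\operatorname{err}(\tilde{\mathcal L})$, and has posterior mean $c_1|K|/M$. Averaging over the data proves (a).

### B. The Sub-Gaussian Rate

Let $y=\beta\sqrt{\kappa/2}\,x$, where $x$ is standard complex Gaussian and $\beta$ is an independent Bernoulli variable with mean $p$. This law belongs to $\mathrm{SG}(\kappa)$, and
$$\mathcal L(0,\rho_0)-\mathcal L(0,2\rho_0)=\frac{p\kappa}{4\rho_0}-\log2 .$$
The corresponding difference of $\tilde{\mathcal L}$ estimates this number within $2\operatorname{err}(\tilde{\mathcal L})$.

For $p=1/2+1/(4\sqrt N)$ and $p=1/2$, the relative entropy between the two sample laws is at most $1/4$. Their total variation distance is therefore below $1/2$. Le Cam's two-point bound gives (b). ∎
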